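# How Often Must Predictive Inverse Dynamics Replan?

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive inverse dynamics model (PIDM) acts by predicting a future state and inferring an action that leads there. With exact models, it reproduces the expert if it makes a new prediction at every step. We determine how rarely it can revise its predictions and still do so. The answer depends on the information about the future state that is supplied by the expert's actions, $C$, and by transition noise, $L$. For horizon $H$, information budgets $C,L\ge1$, and small trajectory error $\varepsilon$ in total variation, the worst-case number of replans is
$$\Theta\big(\min\{H,\ \sqrt{HL},\ L\sqrt C/\varepsilon\}\big)$$
for every lookahead. In particular, a PIDM that predicts the final state of an $S$-state task needs only $O((\ln S)^{3/2}/\varepsilon)$ replans, however long or noisy the task. When $L=0$, replaying a random demonstration by time index is exact. Fixed schedules and fresh samples from the state predictor cannot attain these rates: both can require $\Omega(H)$ predictions when one expected replan suffices.

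## 1 Introduction

Imitation learning increasingly separates deciding what should happen from deciding how to make it happen. In a PIDM, a state predictor proposes a state $k$ steps ahead, and an inverse dynamics model (IDM) turns the proposal into an action (Du et al., 2023; Tian et al., 2025). Schäfer et al. (2026) explain the benefit over behavior cloning (BC) by the information that the future state carries about the action.

Their analysis conditions the predictor on the current state at every step. Their video game experiment does something different: the predictor reads a training demonstration by time index and never consults the state. The resulting agent still outperforms BC.

These two predictors are the ends of a range. When is it harmless to keep an old prediction? When it is not, how many revisions are necessary?

We answer both questions for finite Markov decision processes (MDPs), with no assumption of stability, mixing, or small noise. First, we show that replay has KL error at most the *luck* $L$, the information that transition noise supplies about the predicted state. In a deterministic environment it is exact for every $k$.

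Second, we give a lazy replanning rule. It imitates exactly with $\sqrt{HL/2}$ expected replans, and to error $\varepsilon$ with $O(L+L\sqrt C/\varepsilon)$. Here $C$ is the cross-entropy gap of Schäfer et al., summed over the episode.

Third, we prove matching lower bounds against all replanning strategies. Thus the quantity that measures the advantage of PIDM over BC also governs the worst-case cost of keeping its predictions current.

## 2 Related Work

**PIDMs.** Schäfer et al. (2026) and Morin et al. (2026) study sample efficiency. Yu (2026) shows that an exact PIDM that resamples at every step has the demonstrator's trajectory law. Zhou et al. (2026) show that the information between action and future state is nonincreasing in the lookahead. Our subject is the reuse of predictions across steps.

**Conditioning on outcomes.** Outcome-conditioned policies can mistake luck for control (Paster et al., 2022; Yang et al., 2022). These works obtain consistency by making the conditioning variable independent of transition noise, while Brandfonbrener et al. (2022) assume nearly deterministic dynamics. Our Theorem 1 is a quantitative form of this principle for a target that moves with time. Theorems 2 and 3 keep the IDM unchanged and allow arbitrary noise.

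**Adaptive replanning.** Recent systems check an imagined future against observations before replacing it (Wang et al., 2026; Xie et al., 2026). For model predictive control, Cheng et al. (2026) bound the regret of plan reuse under local perturbation assumptions. At a fixed tolerance, their bounds contain a term linear in the horizon. We know of no earlier minimax characterization of the number of replans needed for imitation.

**Lazy sampling.** Our keep-or-replace step is the maximal coupling used in low-switching online learning (Geulen et al., 2010) and speculative decoding (Leviathan et al., 2023). The estimate $\sqrt{HL/2}$ follows Neyman's (2013) argument for the variation of a martingale of probabilities. Correcting only at the edge of a band is familiar from control with transaction costs (Davis and Norman, 1990). Our main additions are a potential argument that removes the horizon from the bound, and the matching lower bounds.

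## 3 Preliminaries

**Problem setting.** An *instance* has a horizon $H\ge2$, a lookahead $1\le k\le H$, finite state sets $\mathbb S_0,\dots,\mathbb S_H$ of size at most $S$, a finite action set, an initial distribution, transition kernels $\mathcal T$, and a Markov expert $\pi^\star$. Kernels and policies may depend on time. We write $P$ for the law of the expert's trajectory $(s_0,a_0,\dots,s_H)$, and $h_t=(s_0,a_0,\dots,s_t)$ for the history.

**PIDM.** Let $\tau(t)=\min\{t+k,H\}$, and call $g_t=s_{\tau(t)}$ the *goal* at time $t$. The exact state predictor and IDM are
$$p_t(g)=P(g_t=g\mid s_t),\qquad \pi_{\rm idm}(a\mid s_t,g)=P(a_t=a\mid s_t,g_t=g).$$
A goal is *feasible* if $p_t(g)>0$. On infeasible goals, the instance specifies the IDM arbitrarily.

**Replanning.** A *plan* at time $t$ is any list $(\hat g_t,\dots,\hat g_{H-1})$ with $\hat g_j\in\mathbb S_{\tau(j)}$. An agent chooses its first plan after seeing $s_0$. At each $t\ge1$ it sees $s_t$ and may *replan*, that is, replace the list. Its decisions may be randomized and may use the whole past and full knowledge of the instance. Every action is drawn from $\pi_{\rm idm}(\cdot\mid s_t,\hat g_t)$ with fresh randomness.

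Let $Q$ be the agent's trajectory law and $N$ its number of replans. We study
$$N^\star(\varepsilon)=\inf\{\mathbb E N:\ \mathrm{TV}(P,Q)\le\varepsilon\}.$$
The constraint means that every $[0,1]$-valued score of the trajectory has the expert's mean, up to $\varepsilon$.

**Notation.** Logarithms are natural unless marked. The symbols $\asymp$ and $\gtrsim$ hide universal constants, and $x/0=\infty$. We write $M_t(g'\mid g)=P(g_{t+1}=g'\mid g_t=g)$. These kernels extend a goal to a plan without observing the state.

## 4 Theoretical Analysis

Proofs appear in Appendix A. Under $P$, define the *control* $C$ and the *luck* $L$ by
$$C=\sum_{t=0}^{H-1}c_t,\quad c_t=I(a_t;g_t\mid s_t),\qquad\qquad L=\sum_{t=1}^{H-1}\ell_t,\quad \ell_t=I(s_t;g_t\mid s_{t-1},a_{t-1}).$$
The term $c_t$ is the gap $\Delta_{\rm CE}$ of Schäfer et al. (2026) at time $t$. Although each sum has about $H$ terms, the two share a budget that shrinks as the lookahead grows.

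**Lemma 1.** $C+L\le\Lambda:=\lceil H/k\rceil\ln S$.

### 4.1 Never Replanning

The *replay agent* draws an independent expert trajectory $\tilde s$ from the same initial state and uses $\hat g_t=\tilde s_{\tau(t)}$ throughout.

**Theorem 1.** *The replay agent satisfies $\mathrm{KL}(P\|Q)\le L$. In particular, $Q=P$ for every $k$ if transitions are deterministic.*

For $k>1$, the agent need not visit the demonstration's intermediate states, because each goal is replaced by its successor before it is reached. Even so, when $L=0$, the replayed goal has conditional law exactly $p_t$ given the agent's history. The actions themselves maintain the dependence between state and goal.

### 4.2 Lazy Replanning

With luck, the conditional law of the goal drifts away from $p_t$. We correct it only when its density ratio to $p_t$ leaves $[1-\delta,1+\delta]$, where $0\le\delta\le1/2$.

Given distributions $\mu$ and $p$, clip each $\mu(g)$ to $[(1-\delta)p(g),(1+\delta)p(g)]$ and call the result $\tilde\nu$. Define
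$$\mathcal R_\delta(\mu,p)=\begin{cases}\tilde\nu+\lambda(p-\tilde\nu)_+&\text{if }\sum_g\tilde\nu(g)\le1,\\ \tilde\nu-\lambda(\tilde\nu-p)_+&\text{otherwise,}\end{cases}$$
where $\lambda\in[0,1]$ makes the total mass one. Such a $\lambda$ exists because $\lambda=1$ gives $\max\{\tilde\nu,p\}$ or $\min\{\tilde\nu,p\}$, respectively.

The *lazy agent* starts with a replay plan and $\mu_0=p_0$. At time $t$ it does the following.

1. Set $\nu_t=\mathcal R_\delta(\mu_t,p_t)$.
2. Keep the plan with probability $\min\{1,\nu_t(\hat g_t)/\mu_t(\hat g_t)\}$. Otherwise, draw a goal proportionally to $(\nu_t-\mu_t)_+$ and extend it by $M_t,M_{t+1},\dots$.
3. Act with the IDM. If $t<H-1$, set $\mu_{t+1}=\nu_t^{a_t}M_t$, where
$$q_t(a)=\sum_g\nu_t(g)\pi_{\rm idm}(a\mid s_t,g),\qquad \nu_t^a(g)=\frac{\nu_t(g)\pi_{\rm idm}(a\mid s_t,g)}{q_t(a)}.$$

The agent also has a cutoff: it makes no further replans once $Z_t=\prod_{j<t}q_j(a_j)/\pi^\star(a_j\mid s_j)$ exceeds $2$.

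**Theorem 2.** *For $\delta=0$, the lazy agent has $Q=P$ and $\mathbb EN\le\sqrt{HL/2}$. For $0<\delta\le1/2$,*
$$\mathrm{TV}(P,Q)\le2\delta\sqrt C,\qquad \mathbb EN\le\frac{2(1+\delta)^2}{\delta}L+2\delta^2C.$$
*Consequently, every instance and every $\varepsilon>0$ satisfy*
$$N^\star(\varepsilon)\le\min\Big\{H,\ \sqrt{HL/2},\ L\big(10+4\sqrt C/\varepsilon\big)\Big\}.\tag{1}$$

Intuitively, luck moves the density ratio like a random walk of total variance $L$, and confining this walk to the band costs $L/\delta$. The remaining mismatch affects the trajectory only through the actions, where it costs $\delta^2C$ in KL divergence.

### 4.3 Minimax Number of Replans

**Theorem 3.** *Fix $H\ge2$, $1\le k\le H$, and $0\le\varepsilon\le\varepsilon_0:=1/16000$.*

*(i) For any $L_0,C_0\ge1$, over instances with $L\le L_0$ and $C\le C_0$,*
$$\sup N^\star(\varepsilon)\asymp\min\Big\{H,\ \sqrt{HL_0},\ L_0\sqrt{C_0}/\varepsilon\Big\}.$$

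*(ii) For any $S\ge4k^2$, over instances with at most $S$ states per step,*
$$\sup N^\star(\varepsilon)\asymp\min\Big\{H,\ \sqrt{H\Lambda},\ \Lambda^{3/2}/\varepsilon\Big\}.$$

*The lower bounds hold with two actions and with every goal always feasible.*

Part (ii) shows what a longer lookahead buys. For $k\le\ln S$, replanning at a constant fraction of steps is unavoidable in the worst case. For larger $k$, exact imitation requires one replan about every $\sqrt{k/\ln S}$ steps. For $k=H$, approximate imitation requires only $O((\ln S)^{3/2}/\varepsilon)$ replans in total.

The lower bounds rest on explaining away. Suppose that noise and action both push toward the same outcome. Given that outcome, favorable noise makes a favorable action less likely. Every fixed goal therefore makes the IDM's action negatively correlated with the latest noise, although the expert's action is independent of it. Only a replan made after seeing the noise can remove this correlation.

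### 4.4 Fixed Schedules and Fresh Samples

The lazy agent chooses its replanning times adaptively and draws replacements from a residual distribution. Neither feature can be replaced by the usual alternative.

**Proposition 1.** *For $k=H\ge7$, there is an instance with $S\le H^3$ on which the lazy agent with $\delta=0$ has $\mathbb EN\le1$, while error at most $1/10$ requires the following.*

*(a) An agent whose replanning times are fixed in advance needs at least $(H-1)/4$ of them, whatever plans it uses.*

*(b) An agent that obtains goals only by sampling $p_t$ at its current state needs at least $(H-1)/4$ samples in expectation. This holds even if it samples adaptively, stores all samples, and chooses freely among them.*

## 5 Conclusion

Predictions go stale through luck, and they matter through control. These two quantities determine the worst-case number of replans up to constants, for every lookahead. The rate also separates exact from approximate imitation: at fixed information budgets, the first costs order $\sqrt H$ replans, while the second has a cost bounded independently of $H$.

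We count changes of plan, which is different from counting computation. The lazy agent monitors every state and needs likelihoods and residual sampling. Proposition 1 shows that ordinary samples cannot replace this access in general. We also assume finite spaces and a Markov expert, and we report no experiments. Appendix B treats estimated models. Efficient versions for large generative predictors remain open.

## A Proofs

### A.1 Notation

We use the chain rules for information and KL divergence, data processing for $f$-divergences, and Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$.

Since $\tau(t)\ge t+1$, the Markov property shows that, under $P$, the goal $g_{t+1}$ is independent of $h_{t+1}$ given $g_t$. Put $p_t^a=P(g_t=\cdot\mid s_t,a_t=a)$ and $\bar p_{t+1}=p_t^{a_t}M_t$. Then
$$\bar p_{t+1}=\mathbb E_P[p_{t+1}\mid h_t,a_t],\qquad \mathbb E_P\,\mathrm{KL}(p_{t+1}\|\bar p_{t+1})=\ell_{t+1},\qquad \mathbb E_P\,\mathrm{KL}(p_t^{a_t}\|p_t)=c_t.\tag{2}$$

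### A.2 Proof of Lemma 1

Set $\ell_H=0$. Divide $\{0,\dots,H-1\}$ into $\lceil H/k\rceil$ intervals of length at most $k$. If $t$ lies in the interval $[b,e)$, then $t+1\le e\le\tau(t)$. Data processing, applied twice, gives
$$c_t+\ell_{t+1}\le I(a_t,s_{t+1};g_t\mid s_t)\le I(a_t,s_{t+1};s_e\mid s_t)=\mathrm{Ent}(s_e\mid s_t)-\mathrm{Ent}(s_e\mid s_{t+1}),$$
where $\mathrm{Ent}$ is Shannon entropy. Over the interval, the right side sums to $\mathrm{Ent}(s_e\mid s_b)\le\ln S$. ∎

### A.3 Proof of Theorem 1

Let $D_t$ be the KL divergence of the expert's law of $(h_t,g_t)$ from the agent's law of $(h_t,\hat g_t)$. We have $D_0=0$.

Given this pair, both processes draw the action from the IDM and, independently, the next goal from $M_t$. Appending these two variables preserves the divergence. Deleting the old goal cannot increase it.

The next state then has law $P(\cdot\mid s_t,a_t,g_{t+1})$ for the expert and $\mathcal T(\cdot\mid s_t,a_t)$ for the agent. Appending it adds $\ell_{t+1}$. Hence $D_{t+1}\le D_t+\ell_{t+1}$, and $D_{H-1}\le L$.

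Finally, append $a_{H-1}$, delete the goal, and append $s_H$, which now has conditional law $\mathcal T$ in both processes. None of these operations increases the divergence. With deterministic transitions, every $\ell_t$ is zero. ∎

### A.4 Proof of Theorem 2

For $0<\delta\le1/2$, define the Huber function and its $f$-divergence:
$$\phi(u)=\begin{cases}(u-1)^2/(2\delta)&|u-1|\le\delta,\\ |u-1|-\delta/2&\text{otherwise,}\end{cases}\qquad \Phi(\mu,p)=\sum_gp(g)\,\phi\Big(\frac{\mu(g)}{p(g)}\Big).$$
A term with $p(g)=0$ takes its limiting value $\mu(g)$. Note that $0\le\phi(u)\le(u-1)^2/(2\delta)$ everywhere. Put $\kappa=(1+\delta)^2/\delta$. The next three lemmas track $\Phi$ through a correction, a transition, and an action.

**Lemma 2.** *The distribution $\nu=\mathcal R_\delta(\mu,p)$ satisfies $(1-\delta)p\le\nu\le(1+\delta)p$ and $\mathrm{TV}(\mu,\nu)\le\Phi(\mu,p)-\Phi(\nu,p)$.*

*Proof.* Let $e_+=\sum(\mu-\tilde\nu)_+$ and $e_-=\sum(\tilde\nu-\mu)_+$. Outside the band, $\phi$ has slope $\pm1$, so $\Phi(\tilde\nu,p)=\Phi(\mu,p)-e_+-e_-$. Each $\nu(g)$ lies between $\tilde\nu(g)$ and $p(g)$. Thus $\nu$ is in the band and $\Phi(\nu,p)\le\Phi(\tilde\nu,p)$.

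In the first case of the definition, $\nu\ge\tilde\nu$, so $\mathrm{TV}(\mu,\nu)=\sum(\mu-\nu)_+\le e_+$. In the second, $\nu\le\tilde\nu$, so $\mathrm{TV}(\mu,\nu)=\sum(\nu-\mu)_+\le e_-$. ∎

**Lemma 3.** *If $\mu$ is fixed and $p$ is a random distribution with mean $\bar p$, then*
$$\mathbb E\,\Phi(\mu,p)\le\Phi(\mu,\bar p)+\kappa\,\mathbb E\,\mathrm{KL}(p\|\bar p).$$

*Proof.* Fix $g$ and let $F(x)=x\phi(\mu(g)/x)$, extended continuously to $x=0$. On $(0,\infty)$, $F'$ is locally Lipschitz. With $u=\mu(g)/x$, we have almost everywhere
$$F''(x)=u^2\phi''(u)/x\le\kappa/x,$$
because $\phi''$ equals $1/\delta$ in the band and vanishes outside it. Hence $\kappa x\ln x-F(x)$ is convex on $[0,\infty)$. Jensen's inequality gives
$$\mathbb EF(p(g))-F(\bar p(g))\le\kappa\big(\mathbb E[p(g)\ln p(g)]-\bar p(g)\ln\bar p(g)\big).$$
Sum over $g$. ∎

**Lemma 4.** *Let $(1-\delta)p\le\nu\le(1+\delta)p$, and fix a channel from goals to actions. Under the priors $p$ and $\nu$, let $\pi$ and $q$ be the action marginals, and $p^a$ and $\nu^a$ the posteriors. With expectations over $a\sim\pi$ and $I=\mathbb E\,\mathrm{KL}(p^a\|p)$,*
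$$\mathrm{KL}(\pi\|q)\le2\delta^2I,\qquad \mathbb E\,\Phi(\nu^a,p^a)\le\Phi(\nu,p)+\delta^2I.$$

*Proof.* On the support of $p$, let $u=\nu/p$, and define
$$\xi(a)=\sum_gp^a(g)(u(g)-1),\qquad V(a)=\sum_gp^a(g)(u(g)-1)^2,\qquad\theta(a)=\mathrm{TV}(p^a,p).$$
Bayes' rule gives $q/\pi=1+\xi$ and $\nu^a/p^a=u/(1+\xi)$. Also $\mathbb E\xi=0$ and $\bar V:=\mathbb EV=2\delta\,\Phi(\nu,p)$. From $|u-1|\le\delta$ and Pinsker's inequality,
$$|\xi|\le\min\{\delta,2\delta\theta\},\qquad V\le\delta^2,\qquad|V-\bar V|\le\delta^2\theta,\qquad\mathbb E\theta^2\le I/2.$$
Since $-\ln(1+\xi)\le-\xi+\xi^2$ for $\xi\ge-1/2$, we get $\mathrm{KL}(\pi\|q)\le\mathbb E\xi^2\le2\delta^2I$.

For the second claim, the quadratic bound on $\phi$ gives
$$2\delta\,\Phi(\nu^a,p^a)\le\frac{V-\xi^2}{(1+\xi)^2}\le V(1-2\xi).$$
The last step uses $(1-2\xi)(1+\xi)^2=1-\xi^2(3+2\xi)$ and $V(3+2\xi)\le\delta^2(3+2\delta)\le1$. Finally,
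$$\mathbb E[V(1-2\xi)]=\bar V-2\,\mathbb E[(V-\bar V)\xi]\le\bar V+4\delta^3\,\mathbb E\theta^2\le\bar V+2\delta^3I.$$
Divide by $2\delta$. ∎

**The law of the plan.** First omit the cutoff, and call the resulting trajectory law $Q^\circ$. We claim that, given $h_t$, the goal has law $\mu_t$ before step 2 and $\nu_t$ after it, and that the rest of the plan follows $M_t,M_{t+1},\dots$.

This holds initially. Step 2 retains mass $\min\{\mu_t,\nu_t\}$ and adds $(\nu_t-\mu_t)_+$, so it produces $\nu_t$ and replans with probability $\mathrm{TV}(\mu_t,\nu_t)$. Neither this step nor the action inspects later entries of the plan. Observing $a_t$ gives the posterior $\nu_t^{a_t}$, and $s_{t+1}$ is independent of the plan given $(h_t,a_t)$. The claim follows by induction.

Thus the agent's policy is $q_t$, which lies between $(1-\delta)\pi^\star$ and $(1+\delta)\pi^\star$. The laws $P$ and $Q^\circ$ have the same support, and $Q^\circ(h_t)=Z_tP(h_t)$.

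**The case $\delta=0$.** Here $\nu_t=p_t$, $q_t=\pi^\star$, $Z_t=1$, and $\mu_t=\bar p_t$ for $t\ge1$. So $Q=P$. By (2), Pinsker's inequality, and Cauchy–Schwarz,
$$\mathbb EN=\sum_{t=1}^{H-1}\mathbb E_P\mathrm{TV}(\bar p_t,p_t)\le\sum_{t=1}^{H-1}\sqrt{\ell_t/2}\le\sqrt{HL/2}.\tag{3}$$

**Replans for $\delta>0$.** The distributions $\mu_t$ and $\nu_t$ are functions of the history, so we may average them under $P$. Let $B_t=\mathbb E_P\Phi(\nu_t,p_t)$, with $B_0=0$. Since $\mu_{t+1}$ depends only on $(h_t,a_t)$, Lemma 3 applies conditionally. Using Lemma 2, Lemma 3, data processing through $M_t$, and Lemma 4 in turn,
$$\begin{aligned}\mathbb E_P\mathrm{TV}(\mu_{t+1},\nu_{t+1})+B_{t+1}&\le\mathbb E_P\Phi(\mu_{t+1},p_{t+1})\\&\le\mathbb E_P\Phi(\mu_{t+1},\bar p_{t+1})+\kappa\ell_{t+1}\\&\le\mathbb E_P\Phi(\nu_t^{a_t},p_t^{a_t})+\kappa\ell_{t+1}\\&\le B_t+\delta^2c_t+\kappa\ell_{t+1}.\end{aligned}$$
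Summing gives $\sum_t\mathbb E_P\mathrm{TV}(\mu_t,\nu_t)\le\kappa L+\delta^2C$.

With the cutoff restored, replans occur only at histories with $Q(h_t)=Q^\circ(h_t)\le2P(h_t)$. Therefore $\mathbb EN\le2\kappa L+2\delta^2C$.

**Error for $\delta>0$.** The chain rule and Lemma 4 give $\mathrm{KL}(P\|Q^\circ)\le2\delta^2C$, so $\mathrm{TV}(P,Q^\circ)\le\delta\sqrt C$.

Let $\mathcal E$ be the set of trajectories that trigger the cutoff. Splitting by the first such time shows that $Q^\circ(\mathcal E)\ge2P(\mathcal E)$. Hence $P(\mathcal E)\le\mathrm{TV}(P,Q^\circ)$. Since $Q=Q^\circ$ outside $\mathcal E$,
$$\mathrm{TV}(P,Q)=\sum(P-Q)_+\le\mathrm{TV}(P,Q^\circ)+P(\mathcal E)\le2\delta\sqrt C.$$

**Proof of (1).** If $\varepsilon^2\ge L/2$, Theorem 1 gives $N^\star(\varepsilon)=0$. Otherwise take $\delta=\min\{1/2,\varepsilon/(2\sqrt C)\}$. Then $2\kappa=2/\delta+4+2\delta\le9+4\sqrt C/\varepsilon$ and $2\delta^2C\le\varepsilon^2/2\le L/4$. The other two terms come from (3) and $N\le H$. ∎

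### A.5 Proof of Theorem 3

The upper bounds follow from Theorem 2 and Lemma 1. For the lower bounds, the actions are $\pm1$ and the expert always chooses uniformly. We first isolate the effect of explaining away.

**Lemma 5.** *Let $\eta,\gamma>0$. Suppose there are times $1\le t_1<\dots<t_n\le H-1$, called rounds, with the following properties at each $t=t_i$.*

1. *The transition into $s_t$ draws a fair sign $\sigma_i$ independently of the past, and records it in $s_t$.*
2. *There are functions $J_i\in\{0,1\}$ and $x_i$ of $(h_{t-1},a_{t-1})$, and a sign $z=z_i(g)$ for each goal $g$, such that $\pi_{\rm idm}(\cdot\mid s_t,g)$ has mean $0$ if $J_i=0$. If $J_i=1$, then $|x_i|+\eta\le1/2$ and the mean is*
$$\frac{\gamma z}{1+z(x_i+\eta\sigma_i)}.\tag{4}$$
3. *$P(J_i=0)\le1/4$.*

*If $\varepsilon\le1/4$ and $\gamma\eta\sqrt n\ge108\varepsilon$, then $N^\star(\varepsilon)\ge\eta n/72$.*

*Proof.* Fix an agent with error at most $\varepsilon$. Let $X_i=\sigma_ia_{t_i}$. Under $P$, these are independent fair signs.

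Let $\mathcal F_i$ contain everything up to and including $a_{t_i-1}$, including the agent's plan and its random choices so far. Let $\rho_i$ be the conditional probability of a replan at $t_i$ given $\mathcal F_i$. The scheduled goal is $\mathcal F_i$-measurable. If it were always kept, averaging $\sigma_i$ times the IDM mean over $\sigma_i$ would give
$$-\frac{J_i\gamma\eta}{(1+zx_i)^2-\eta^2}\le-\tfrac49J_i\gamma\eta.$$
All IDM means lie in $[-2\gamma,2\gamma]$, so a replan changes the mean by at most $4\gamma$. Therefore
$$\mathbb E_Q[X_i\mid\mathcal F_i]\le-\tfrac49J_i\gamma\eta+4\gamma\rho_i.\tag{5}$$

We now build a bounded test that detects this drift. Let $R=3\sqrt n$, and let $f(y)$ be $1/2+y/(2R)$ clipped to $[0,1]$. Define $f_i=\mathbb E_P[f(\sum_jX_j)\mid X_1,\dots,X_i]$, viewed as a fixed function of $X_1,\dots,X_i$. With $W_i=\sum_{j\ne i}X_j$,
$$f_i-f_{i-1}=\frac{\omega_iX_i}{2R},\qquad\omega_i=R\,\mathbb E_P[f(W_i+1)-f(W_i-1)\mid X_1,\dots,X_{i-1}]\in[0,1].$$
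As $R-1\ge2\sqrt n$, Chebyshev's inequality gives $\mathbb E_P\omega_i\ge P(|W_i|\le R-1)\ge3/4$. Hence $\mathbb E_P[\omega_iJ_i]\ge1/2$. Since $\omega_iJ_i$ is a $[0,1]$-valued function of the trajectory, $\mathbb E_Q[\omega_iJ_i]\ge1/4$.

The weight $\omega_i$ is $\mathcal F_i$-measurable, so (5) yields
$$-\varepsilon\le\mathbb E_Qf_n-f_0=\frac1{2R}\sum_i\mathbb E_Q[\omega_iX_i]\le\frac{-\gamma\eta n/9+4\gamma\,\mathbb EN}{6\sqrt n}.$$
Thus $\mathbb EN\ge\eta n/36-3\varepsilon\sqrt n/(2\gamma)\ge\eta n/72$. ∎

**Common layout.** Call $t\in\{1,\dots,H\}$ a *work time* if $\lceil(H-t)/k\rceil$ is odd, and a *display time* otherwise. An *epoch* is a maximal interval of work times. For a work time $t$, the time $\tau(t)$ lies in the display interval immediately after its epoch. For a display time $t<H$, it lies in the next epoch. There are at least $(H-1)/2$ work times.

All rounds will be work times, and actions outside rounds have no effect. When an epoch ends, the environment draws a vector of signs. This vector is the entire state throughout the following display, and it is erased when the next epoch begins. Before the first epoch there is a single state. We take $\mathbb S_t$ to be the set of states with positive probability at time $t$.

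Epochs are independent under $P$. Hence at a display time $t<H$, the goal is independent of $h_t$, and $c_t=\ell_t=0$. In both constructions below, given any state in the epoch, every sign vector has positive probability. So every goal is always feasible.

**Part (i).** Choose
$$n=\min\big\{\lceil(H-1)/2\rceil,\ \lfloor L_0C_0(\varepsilon_0/\varepsilon)^2\rfloor\big\}\ge1$$
work times as rounds, and set
$$\eta=\tfrac14\min\{1,L_0/n\}^{1/2},\qquad\gamma=\tfrac14\min\{1,C_0/n\}^{1/2}.$$
Within an epoch, the state records the signs $\sigma_i$ and the actions of its rounds so far. The display has one sign $z_i$ per round, drawn independently with mean $\eta\sigma_i+\gamma a_{t_i}$.

The triples $(\sigma_i,a_{t_i},z_i)$ are independent under $P$, and Bayes' rule gives (4) with $J_i=1$ and $x_i=0$. The KL divergence between signs of means $y'$ and $y$ is at most their $\chi^2$-divergence $(y'-y)^2/(1-y^2)$. Thus
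$$\ell_{t_i}=I(\sigma_i;z_i)\le\eta^2,\qquad c_{t_i}=I(a_{t_i};z_i\mid\sigma_i)\le2\gamma^2.$$
All other terms vanish, so $L\le L_0$ and $C\le C_0$. Moreover,
$$\gamma\eta\sqrt n=\tfrac1{16}\min\{n,L_0,C_0,L_0C_0/n\}^{1/2}\ge\frac{\varepsilon}{16\varepsilon_0}\ge108\varepsilon.$$
Lemma 5 gives $N^\star(\varepsilon)\ge\min\{n,\sqrt{nL_0}\}/288$. The claim follows from $n\gtrsim\min\{H,L_0C_0/\varepsilon^2\}$ and $L_0C_0/\varepsilon^2\ge L_0\sqrt{C_0}/\varepsilon$.

**Part (ii).** To save states, we let many rounds share one displayed sign. Put $k'=\min\{k,H-1\}\ge k/2$. At least $r=\lceil H/(4k)\rceil$ epochs have length $k'$. Indeed, their number is $1$ if $k=H$, and is $\lfloor(H-1+k)/(2k)\rfloor\ge H/(4k)$ otherwise. Set
$$b=\min\{k',\lfloor\tfrac12\log_2S\rfloor\},\qquad K=rb,\qquad m=\min\{\lfloor k'/b\rfloor,\lfloor K(\varepsilon_0/\varepsilon)^2\rfloor\},\qquad\eta=\gamma=\frac1{12\sqrt m}.$$
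Both $b$ and $m$ are at least one. In each of $r$ such epochs, place $b$ consecutive blocks of $m$ rounds, so that $n=Km$.

Each block starts a counter at $x=0$. A round has $J_i=1$ if $|x|\le1/2-2\eta$, and in that case it adds $\eta(\sigma_i+a_{t_i})$ to $x$. Otherwise $x$ is unchanged. Thus $|x|\le1/2$ throughout.

When the block ends, the environment stores a sign $y$ of mean $2x$ and discards the counter. When the epoch ends, it independently replaces each stored $y$ by a displayed sign of mean $y/2$. These two draws may occur in the same transition. A state consists of the stored signs, the counter, and the current $\sigma_i$, so there are at most $2^{b+1}k\le S$ states per step.

Under $P$, the counter is a martingale. Let $x_i$ be its value before round $i$. Given the state and action in a round with $J_i=1$, the displayed signs are independent, and the current block's sign has mean $x_i+\eta(\sigma_i+a_{t_i})$. The laws of the other signs do not depend on the action. Bayes' rule gives (4). If $J_i=0$, the action has no effect and the IDM mean is zero. Also,
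$$P(J_i=0)\le\frac{\mathbb E_Px_i^2}{(1/3)^2}\le18m\eta^2=\frac18,\qquad\gamma\eta\sqrt n=\frac{\sqrt{K/m}}{144}\ge\frac{\varepsilon}{144\varepsilon_0}\ge108\varepsilon.$$

Lemma 5 gives $N^\star(\varepsilon)\ge K\sqrt m/864$. Since $K\lfloor k'/b\rfloor\ge rk'/2\ge H/16$, this is $\gtrsim\min\{\sqrt{HK},K^{3/2}/\varepsilon\}$. Finally, $K\gtrsim\min\{H,\Lambda\}$, which proves the claim. ∎

### A.6 Proof of Proposition 1

Let $n=H-1$. There is one initial state. At each time $t=1,\dots,n$, a live state shows an independent uniform label $j_t\in\{1,\dots,n^2\}$. The expert *stops* with probability $1/n$, entering the absorbing state $(t,j_t)$, and otherwise *continues*. A trajectory that never stops ends in $\bot$. In the initial and absorbing states, both the expert and the IDM continue. There are at most $n^3+1\le H^3$ states per step.

At a live state, the IDM stops exactly when its goal is $(t,j_t)$. This rule is forced on feasible goals, and we use it for the others as well.

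At live states $\mathrm{TV}(\bar p_t,p_t)\le1/n$, and at absorbing states it is zero. By (3), the lazy agent has $\mathbb EN\le1$.

(a) Let $\mathcal I$ be the set of replanning times. At $t\notin\mathcal I$, the goal is fixed before $j_t$ is drawn, so the agent stops with probability at most $1/n^2$. The expert stops at $t$ with probability $(1-1/n)^{t-1}/n\ge1/(en)$. Comparing the probabilities of stopping outside $\mathcal I$ gives
$$\frac{n-|\mathcal I|}{en}\le\frac1n+\frac1{10}.$$
Hence $|\mathcal I|\ge(1-e/10)n-e\ge n/4$ for $n\ge6$.

(b) Generate all labels in advance, and reveal each at its own time. Call a sample drawn at time $t$, before stopping, *useful* if it equals $(t',j_{t'})$ for some $t'\ge t$. Given everything observed before the draw, the case $t'=t$ has probability at most $1/n$. The case $t'>t$ has total probability at most $1/n^2$, because unrevealed labels are independent of the sample.

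Stopping requires a useful sample. An agent that draws $D$ samples therefore stops with probability at most $2\,\mathbb ED/n$. The expert stops with probability at least $1-1/e$. Hence $\mathbb ED\ge n(1-1/e-1/10)/2\ge n/4$. ∎

## B Extensions

### B.1 Estimated Models

Suppose the agent and its IDM are computed from an estimated instance with the same spaces and initial distribution. Let $\hat\pi$ be its expert and $\hat P$ its trajectory law. The agent may behave arbitrarily on histories that the estimate rules out.

**Proposition 2.** *If the agent has error at most $\varepsilon$ in the estimated instance, then in the true instance*
$$\mathrm{TV}(P,Q)\le\varepsilon+3\sqrt{\mathrm{KL}(P\|\hat P)/2}.$$

*Proof.* Let $q$ be the agent's history-dependent policy, which does not depend on the environment in which it runs. Let $\hat Q$ be its law in the estimated environment, and let $P'$ be the law of $\hat\pi$ in the true environment. Define
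$$\psi=\Big(1-\prod_t\frac{q(a_t\mid h_t)}{\hat\pi(a_t\mid s_t)}\Big)_+\in[0,1],$$
with $\psi=0$ if a denominator vanishes. Transition probabilities cancel in both likelihood ratios, so $\mathrm{TV}(P',Q)=\mathbb E_{P'}\psi$ and $\mathbb E_{\hat P}\psi=\mathrm{TV}(\hat P,\hat Q)\le\varepsilon$. Hence $\mathrm{TV}(P',Q)\le\varepsilon+\mathrm{TV}(P',\hat P)$, and
$$\mathrm{TV}(P,Q)\le\varepsilon+2\,\mathrm{TV}(P,P')+\mathrm{TV}(P,\hat P).$$
The chain rule gives $\mathrm{KL}(P\|P')\le\mathrm{KL}(P\|\hat P)$. Apply Pinsker's inequality. ∎

A bound on replans transfers as well. Let $\bar N$ be the expected number of replans in the estimated instance, and for $\varepsilon>0$ forbid more than $\bar N/\varepsilon$ of them. By Markov's inequality, this adds at most $\varepsilon$ to the error in the estimated instance. Proposition 2 then applies with $2\varepsilon$, and the cap holds in every environment.
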